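# One Budget for Many Questions: Risk Bias, Subsidy, and Side Bets in Market Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study market scoring rules (MSRs) that must provide depth $\lambda$, at all prices, on every question in a finite list of yes/no questions. Agents are myopic, may hold any belief, and have unknown utilities with Arrow-Pratt measure at most $\alpha$ in absolute value. Let $B$ be the least subsidy that buys this depth. We show that every such MSR has a worst-case deviation between belief and report of at least $2\alpha B$ in log-odds. We construct an MSR that attains $(2+o(1))\alpha B$ on any list as $B/\lambda\to\infty$. In this limit, a cap on risk bias is therefore equivalent to a cap on the subsidy, at an exchange rate that does not depend on the list. The construction sells side bets on unlisted events, and these can be necessary. Markets without side bets can attain $(8+o(1))\alpha B$, and on logically independent questions they cannot go below $8\alpha B$. For deviation measured in probability, we determine the largest admissible depth up to an asymptotic factor that is about $1.01$ at a tolerance of ten percentage points.

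**Key words:** prediction markets, market scoring rules, risk aversion, market depth, worst-case loss, combinatorial markets

## 1. Introduction

A firm that runs a prediction market seldom asks only one question. It asks whether each of several projects will ship, or whether one project will ship by each of several dates, and the same few employees trade on all of them. Karimi and Dimitrov (2018) study the risk bias of such traders for one binary event. They relate the deviation between belief and report to the market's liquidity. They then propose maximizing liquidity under two constraints, one on the deviation and one on the subsidy. They compare three families of MSRs and leave the optimization over all MSRs open.

With many questions a new effect appears. An agent who expects the projects to succeed or fail together regards her positions as one large bet, so depth offered on one question distorts her reports on the others. This leads to our question. *If every question on a list must have a given depth, how much risk bias is unavoidable, and can the organizer reduce it by also selling bets on events that are not on the list?* We call such securities *side bets*. They give a risk-averse agent more ways to hedge, so it is not obvious that they help.

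We keep the myopic agents and bounded risk preferences of Karimi and Dimitrov, and we take the worst case over beliefs and market estimates. Our contributions are the following.

1. The risk bias of any MSR bounds its subsidy, by a formula that does not involve the list (Theorem 1).
2. In log-odds this bound is asymptotically attained, at nearly the least possible subsidy, on every list whose subsidy per unit of depth is large (Theorem 2).
3. In the same limit, side bets reduce the log-odds bias by a factor of at most four. The factor is exactly four on logically independent questions (Theorems 3 and 4).
4. We bound the value of the liquidity program over all MSRs, with bounds that meet for large lists and small tolerances (Corollary 1).

For a market organizer, the consequence is that a tolerance $D$ for deviation acts as a budget of about $4D/\alpha$, which all the questions must share.

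## 2. Related Work and Background

Section 2.1 reviews earlier work. Section 2.2 defines depth and subsidy, and Section 2.3 presents the model of the agents.

### 2.1. Risk Aversion and Liquidity in Market Scoring Rules

MSRs are due to Hanson (2003). Kadane and Winkler (1988) show that elicited probabilities are beliefs reweighted by marginal utility, a fact we use throughout. Peysakhovich and Plagborg-Møller (2012) describe the direction of this distortion for many outcomes. Dimitrov et al. (2015) treat unbounded risk aversion, and Liu and Saona (2026) optimize scoring rules for an agent whose exponential utility is known. Dudík et al. (2017) compare the logarithmic MSR (LMSR) with independent markets for exponential-utility traders, using a different notion of bias.

The trade-off between depth and subsidy is studied by Chen and Pennock (2007) for mutually exclusive outcomes and by Abernethy et al. (2013) for combinatorial securities. Rana et al. (2026) and Moshrefi et al. (2026) study the operator's loss in markets for parlays. To our knowledge, earlier work neither optimizes risk bias over all MSRs for a list of questions nor identifies it with the subsidy.

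Our constructions borrow several ideas. Exponential mixing of forecasts comes from Vovk (1990), and Nueve et al. (2026) mix cost functions in this way to adapt liquidity. Inequality (A4) is a form of the optimality condition for log-optimal portfolios (Bell and Cover 1988). Convex envelopes are known to preserve smoothness (Kirchheim and Kristensen 2001). Abernethy et al. (2013) gain depth by letting prices leave the no-arbitrage region, as our auxiliary functions do.

### 2.2. Market Depth and Subsidy

Let $\Omega$ be a finite set of at least two outcomes, $\Delta$ its probability simplex, and $\delta_\omega$ the point mass at $\omega$. The *list* $\mathcal E$ is a family of events. The outcomes are the possible patterns of answers, so any two outcomes are separated by a listed event.

A *cost function* is a convex nondecreasing $C:\mathbb R^\Omega\to\mathbb R$ with $C(s+k\mathbf 1)=C(s)+k$. Its *subsidy* is $\sup_s\{\max_\omega s_\omega-C(s)+C(0)\}$.

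**Definition 1.** *A convex function $C$ has depth at least $\lambda$ if, for all $s$, all $t\in\mathbb R$, and all $E\in\mathcal E$,*
$$C(s+t\mathbf 1_E)+C(s-t\mathbf 1_E)-2C(s)\le t^2/\lambda. \tag{1}$$

That is, buying $t$ shares of a listed security never moves its price by more than $|t|/\lambda$. This is a uniform lower bound on the market depth of Chen and Pennock (2007). Unlisted securities need not be deep.

Let $v=v(\mathcal E)$ be the least subsidy of a cost function with depth at least $1$. The minimum exists by the Arzelà-Ascoli theorem. By scaling, the least subsidy at depth $\lambda$ is $B=\lambda v$.

Known results in online learning give the order of $v$. The *Littlestone dimension* $d$ of the list (Littlestone 1988) is the largest height of a complete binary tree of listed questions in which every root-to-leaf sequence of answers is given by some outcome. It is $1$ for mutually exclusive bins, $\lfloor\log_2 n\rfloor$ for deadline questions with $n$ possible dates, and $m$ for $m$ logically independent questions.

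**Proposition 1.** *There is an absolute constant $A_0$ such that $d/8\le v\le A_0d$ for every list.*

The upper bound is a theorem of Alon et al. (2021), translated by standard methods (Chen and Vaughan 2010, Srebro et al. 2011). It shows that $v\to\infty$ exactly when $d\to\infty$.

### 2.3. Model Set-up

An MSR is given by a continuous map $S:\Delta\to[-\infty,\infty)^\Omega$, with $S_\omega(q)$ finite when $q_\omega>0$. It is *proper*, meaning that
$$\mathrm{Div}(p,q):=G(p)-\langle p,S(q)\rangle\ge0,\qquad\text{where } G(p):=\langle p,S(p)\rangle .$$
The function $G$ is convex and continuous. The depth of $S$ is that of its cost function $C(s)=\max_{q\in\Delta}\{\langle q,s\rangle-G(q)\}$. With the best opening estimate, its subsidy is
$$\mathrm{Sub}(S)=\inf_{q}\max_\omega \mathrm{Div}(\delta_\omega,q).$$
If $S$ has depth at least $\lambda$, then $\mathrm{Sub}(S)\ge\lambda v$, because $\max_\omega\mathrm{Div}(\delta_\omega,q)$ is the subsidy of $s\mapsto C(S(q)+s)$.

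An agent has a belief $p\in\Delta$ and a twice continuously differentiable utility with $u'>0$ and $|u''|\le\alpha u'$, where $\alpha>0$. She may be risk averse or risk seeking. She holds no earlier position and faces no budget limit. Given the market estimate $r^0$, she reports an $r\in\Delta$ that maximizes
$$\sum_\omega p_\omega\,u\big(S_\omega(r)-S_\omega(r^0)\big).$$
Only estimates and reports with finite scores on the support of $p$ are considered.

**Definition 2.** *The worst-case deviations of $S$, in probability and in log-odds, are*
$$\mathrm{Dev}(S)=\sup|p(E)-r(E)|,\qquad \mathrm{Odds}(S)=\sup|\operatorname{logit}p(E)-\operatorname{logit}r(E)|.$$
*The suprema are over $u$, $p$, $r^0$, optimal reports $r$, and $E\in\mathcal E$. Equal probabilities have log-odds difference zero.*

## 3. Deviation

The subsidy is the most that traders can win in total, while the deviation depends on the risk in a single trade. The two are linked because one agent may have to move the market away from a nearly certain estimate with which she disagrees.

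**Theorem 1.** *Every MSR, on every list, satisfies*
$$\mathrm{Odds}(S)\ge2\alpha\,\mathrm{Sub}(S),\qquad \mathrm{Dev}(S)\ge\tfrac12\tanh\!\big(\tfrac12\alpha\,\mathrm{Sub}(S)\big).$$
*In particular, if $S$ has depth at least $\lambda$, these bounds hold with $\lambda v$ in place of $\mathrm{Sub}(S)$.*

The proof uses only exponential utility. Each report it uses is also optimal for a risk-neutral agent who believes that report. Hence adjusting reports afterwards can at best halve these bounds.

A small subsidy does not by itself give a small deviation. The LMSR has a finite subsidy, but Lemma 3 shows that it has $\mathrm{Dev}\ge1/2$ for every liquidity parameter. It can meet a smaller tolerance only if the configurations in Definition 2 are restricted, for example to estimates away from the boundary.

## 4. Deviation and Liquidity

Section 4.1 shows that Theorem 1 is asymptotically attained. Section 4.2 measures how much of this is due to side bets, and Section 4.3 applies the results to the choice of depth.

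### 4.1. Attaining the Bound

We start from a cost function with the least subsidy and modify it twice. First, we let an agent report a mixture of forecasts, paid according to a soft maximum of their scores. A trade then rarely loses much under the agent's own report. Second, the market maker takes a small opposite position in a thin copy of the market, which puts a floor under every score. When $v$ is large, neither change costs much depth.

**Theorem 2.** *Suppose that $v\ge3$, and let $\rho=\sqrt{(\ln v)/v}$ and $R=(1+7\rho)\lambda v$. There is a smooth strictly proper MSR with depth at least $\lambda$ and $\mathrm{Sub}(S)\le R$ such that, for every $\alpha$,*
$$\mathrm{Odds}(S)\le2\alpha R,\qquad \mathrm{Dev}(S)\le\tanh(\alpha R/4)+\rho\,\alpha R\,e^{2\alpha R}.$$

By Theorems 1 and 2, the least log-odds deviation at depth $\lambda$ lies between $2\alpha B$ and $2(1+7\rho)\alpha B$. One rule, chosen without knowing $\alpha$, is thus nearly optimal for both bias and subsidy.

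### 4.2. Side Bets and Deviation

Let $\mathcal L_{\mathcal E}$ be the span of $\mathbf 1$ and the listed securities $\mathbf 1_E$. An MSR has *no side bets* if its scores are finite and every trade $S(q)-S(q')$ lies in $\mathcal L_{\mathcal E}$. This class includes separate binary markets with finite scores. It also includes markets in which the price of each question responds to trades in the others.

**Theorem 3.** *Let $\kappa>4$, and suppose that $v$ exceeds a constant depending only on $\kappa$. Then there is a smooth MSR with no side bets and depth at least $\lambda$ such that*
$$\mathrm{Sub}(S)\le\kappa\lambda v,\qquad\mathrm{Odds}(S)\le2\alpha\kappa\lambda v,\qquad\mathrm{Dev}(S)\le\tanh(\alpha\kappa\lambda v/2).$$
*For $\kappa=9$, no condition on $v$ is needed.*

The next theorem shows that the threshold $4$ cannot be lowered.

**Theorem 4.** *For $m$ logically independent questions, $v=m/8$. Every MSR with no side bets and depth at least $\lambda$ satisfies*
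$$\mathrm{Odds}(S)\ge\alpha\lambda m=8\alpha\lambda v,\qquad\mathrm{Dev}(S)\ge\tfrac12\tanh(\alpha\lambda m/4).$$

Separate quadratic markets have the least possible subsidy on this list. Theorem 2 nevertheless gives a market with the same depth, asymptotically the same subsidy, and asymptotically at most one quarter of their log-odds bias.

Some gain appears with only two questions. Let $n=2^m$ and take the shifted entropy (as in Ben-Tal and Nemirovski 2005)
$$G(q)=\tfrac{3\lambda}{8}\sum_\omega\big(q_\omega+\tfrac1{2n}\big)\ln\big(q_\omega+\tfrac1{2n}\big).$$
By the Cauchy-Schwarz inequality, its Hessian in a direction $w$ with zero sum is at least $\lambda\|w\|_1^2/4\ge\lambda w(E)^2$. Lemmas 1 and 4 then give depth at least $\lambda$ and $\mathrm{Odds}\le\frac34\alpha\lambda\ln(1+2^{m+1})$. This is below $\alpha\lambda m$ for every $m\ge2$.

### 4.3. Optimizing Market Depth over All Rules

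Let $\lambda^*$ be the supremum of the depths of all MSRs with $\mathrm{Dev}(S)\le D$ and $\mathrm{Sub}(S)\le\bar B$. This extends the program of Karimi and Dimitrov (2018) to any list and all rules, with liquidity measured by Definition 1.

**Corollary 1.** *Let $0<D<1/2$. For every list,*
$$\tfrac19\min\Big\{\bar B,\tfrac2\alpha\operatorname{artanh}D\Big\}\le\lambda^*v\le\min\Big\{\bar B,\tfrac2\alpha\operatorname{artanh}2D\Big\}.$$
*As $v\to\infty$, uniformly over lists and over $D$, $\bar B$, and $\alpha$,*
$$\lambda^*v\ge(1-O(\rho))\min\Big\{\bar B,\tfrac4\alpha\operatorname{artanh}D\Big\}.$$

The two asymptotic caps differ by a factor $1+D^2+O(D^4)$, which is about $1.01$ at $D=0.1$. With $D=0.05$ and the value $\alpha=0.046204$ used by Karimi and Dimitrov, they are about 4.33 and 4.34 dollars. No MSR that meets this tolerance can need a larger subsidy than the second figure, however many questions it lists.

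When the budget does not bind and $D\le1/4$, Proposition 1 gives $\lambda^*=\Theta(D/(\alpha d))$. Adding exclusive bins therefore costs at most a constant factor in depth, while $n$ deadlines cost a factor of order $\log n$. For many independent questions and small $D$, the largest depth is about $32D/(\alpha m)$ with side bets and at most about $8D/(\alpha m)$ without them.

## 5. Conclusion

For myopic agents with bounded risk preferences and lists of large Littlestone dimension, the least worst-case log-odds bias is asymptotically $2\alpha$ times the least subsidy. Side bets reduce this bias by up to a factor of four, and independent questions realize that factor.

The results have limits. They are worst-case statements, and the bad beliefs in Theorem 4 are strongly correlated across questions. The error terms decay slowly, and we give no efficient algorithm for the rules of Theorems 2 and 3. In probability terms, we have not closed the gap between $2\operatorname{artanh}D$ and $\operatorname{artanh}2D$. It would also be useful to know whether a short list of side bets captures most of the gain.

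## Appendix A: Proofs

Throughout, $\mathcal L$ denotes either $\mathbb R^\Omega$ or $\mathcal L_{\mathcal E}$. The first lemma is the usual duality between smoothness and strong convexity.

**Lemma 1.** *If a convex $K:\mathcal L\to\mathbb R$ has depth at least $\lambda$, then $G(q)=\sup_{s\in\mathcal L}\{\langle q,s\rangle-K(s)\}$ satisfies*
$$G(p)+G(p')\ge2G\big(\tfrac{p+p'}2\big)+\tfrac\lambda4\big(p(E)-p'(E)\big)^2\qquad(p,p'\in\Delta,\ E\in\mathcal E). \tag{A1}$$
*Conversely, if $G$ satisfies (A1), its cost function has depth at least $\lambda$.*

*Proof.* Let $q=(p+p')/2$ and $z=p(E)-p'(E)$. Testing $G(p)$ at $s+t\mathbf 1_E$ and $G(p')$ at $s-t\mathbf 1_E$ gives
$$G(p)+G(p')\ge2\big(\langle q,s\rangle-K(s)\big)+tz-t^2/\lambda .$$
Maximizing over $s$ and $t$ gives (A1). Conversely, (A1) gives
$$\langle p,s+t\mathbf 1_E\rangle-G(p)+\langle p',s-t\mathbf 1_E\rangle-G(p')\le2C(s)+tz-\lambda z^2/4\le2C(s)+t^2/\lambda .$$
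Maximizing over $p$ and $p'$ gives (1). □

For continuous $G$, (A1) says that $G(q)-\frac\lambda2q(E)^2$ is convex. In particular, an MSR with depth at least $\lambda$ has $\mathrm{Div}(p,q)\ge\frac\lambda2(p(E)-q(E))^2$ whenever $S(q)$ is finite.

**Lemma 2.** *Let $f_1,\dots,f_n$ be convex functions on $\mathbb R$ whose second differences with step $t$ are at most $t^2$ everywhere. Suppose their slopes lie in one interval of length $\ell$. For $c>0$, the function $f=c\ln\sum_ke^{f_k/c}$ satisfies*
$$f(t)+f(-t)-2f(0)\le t^2\big(1+\ell^2/(4c)\big).$$

*Proof.* Both $f_k$ and $t^2/2-f_k$ are convex. So $f_k$ is differentiable and $f_k(t)\le f_k(0)+t\pi_k+t^2/2$, where $\pi_k=f_k'(0)$. Let $w_k\propto e^{f_k(0)/c}$ be probability weights. Hoeffding's lemma gives
$$f(t)-f(0)\le\frac{t^2}2+c\ln\sum_kw_ke^{t\pi_k/c}\le\frac{t^2}2+t\sum_kw_k\pi_k+\frac{t^2\ell^2}{8c}.$$
Add this to the same inequality for $-t$. □

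**Lemma 3.** *For outcomes $i\ne j$, let $L(i,j)=\mathrm{Div}(\delta_i,\delta_j)+\mathrm{Div}(\delta_j,\delta_i)\in[0,\infty]$. Then*
$$\mathrm{Odds}(S)\ge\alpha L(i,j),\qquad\mathrm{Dev}(S)\ge\tfrac12\tanh\big(\alpha L(i,j)/4\big).$$

*Proof.* Take $r$ and $r^0$ in the open segment between $\delta_i$ and $\delta_j$. Let $x=S(r)-S(r^0)$, $u(t)=-e^{-\alpha t}$, and $p_\omega\propto r_\omega e^{\alpha x_\omega}$ on $\{i,j\}$. Then $p_\omega u'(x_\omega)$ is proportional to $r_\omega$. By concavity, the gain in expected utility from reporting $q$ instead of $r$ is at most a positive multiple of $\langle r,S(q)-S(r)\rangle\le0$. So $r$ is optimal.

On a listed event separating $i$ from $j$, the log-odds deviation is $\alpha|x_i-x_j|$. As $r\to\delta_i$ and $r^0\to\delta_j$, continuity gives $x_i-x_j\to L(i,j)$. This proves the first bound.

Now fix $r=(\delta_i+\delta_j)/2$. Let $g$ be the limit of $x_i-x_j$ as $r^0\to\delta_j$, and $g'$ the limit of $x_j-x_i$ as $r^0\to\delta_i$. Then $g+g'=L(i,j)$, so one of them is at least $L(i,j)/2$. Since $|p_i-\frac12|=\frac12\tanh(\alpha|x_i-x_j|/2)$, the second bound follows. □

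**Lemma 4.** *Let $G$ be smooth near $\Delta$ and satisfy (A1) for some $\lambda>0$. Let $y(q)\in\mathbb R^\Omega$ represent its gradient along $\Delta$, and set $S_\omega(q)=G(q)+\langle y(q),\delta_\omega-q\rangle$. Suppose all the numbers $y_\omega(q)$ lie in one interval of length $R$.*

*i) Then $\mathrm{Sub}(S)\le R$, $\mathrm{Odds}(S)\le2\alpha R$, and $\mathrm{Dev}(S)\le\tanh(\alpha R/2)$.*

*ii) If also the Hessian of $G$ is positive definite along $\Delta$ and*
$$\big\langle q,(y(q')-y(q))_+\big\rangle\le\eta\qquad(q,q'\in\Delta), \tag{A2}$$
*then $\mathrm{Dev}(S)\le\tanh(\alpha R/4)+\alpha\eta e^{2\alpha R}$.*

*Proof.* i) The function $G$ varies by at most $R$ on $\Delta$. If $q$ minimizes $G$, then $S_\omega(q)\ge G(q)$ for all $\omega$. Hence $\mathrm{Sub}(S)\le R$.

Let $r$ be an optimal report, $x=S(r)-S(r^0)$, and $\tilde p_\omega\propto p_\omega u'(x_\omega)$. At $t=0$, the derivative of expected utility along $r+t(\tilde p-r)$ is a positive multiple of
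$$(\tilde p-r)^{\top}\nabla^2G(r)(\tilde p-r)\ge\lambda\big(\tilde p(E)-r(E)\big)^2 .$$
This derivative cannot be positive. So $r(E)=\tilde p(E)$ for all listed $E$, and $r=\tilde p$ in case ii).

Write $x=z+k\mathbf 1$, where $z=y(r)-y(r^0)\in[-R,R]^\Omega$. Then $p\propto\tilde p\,e^{\varphi(z)}$, where $\varphi(t)=\ln u'(k)-\ln u'(k+t)$ is $\alpha$-Lipschitz and $\varphi(0)=0$. Suppose a distribution is reweighted by $e^\psi$, where $\psi$ has range of length at most $h$. Then the log-odds of any event change by at most $h$, and so its probability changes by at most $\tanh(h/4)$. Taking $h=2\alpha R$ proves i).

ii) Let $f=re^{\varphi(z)}$ and $f'=re^{\varphi(z_+)}$, and let $p'=f'/\|f'\|_1$. By the preceding fact with $h=\alpha R$, we have $|p'(E)-r(E)|\le\tanh(\alpha R/4)$. Moreover, $\|f'\|_1\ge e^{-\alpha R}$, and (A2) gives
$$\|f-f'\|_1\le\alpha e^{\alpha R}\langle r,(-z)_+\rangle\le\alpha e^{\alpha R}\eta .$$
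Therefore $|p(E)-p'(E)|\le\|f-f'\|_1/\|f'\|_1\le\alpha\eta e^{2\alpha R}$. □

**Lemma 5.** *Let $K:\mathcal L\to\mathbb R$ be convex with depth at least $\lambda$ and $K(s+k\mathbf 1)=K(s)+k$. Suppose that $\langle q,s\rangle-K(s)$ has a maximizer $s(q)$ for every $q\in\Delta$, chosen measurably, and that all $s_\omega(q)$ lie in one interval of length $R$.*

*Then for $0<\epsilon<1$ there is a $G$ as in Lemma 4, with depth at least $(1-\epsilon)^2\lambda$, the same $R$, and $y(q)\in\mathcal L$. If $s(\cdot)$ satisfies (A2), so does $y(\cdot)$. When $\mathcal L=\mathbb R^\Omega$, the Hessian can be made positive definite at the cost of increasing $R$ and $\eta$ by $\epsilon$.*

*Proof.* The function $G_0(q)=\langle q,s(q)\rangle-K(s(q))$ is convex and Lipschitz on $\Delta$, with subgradient $s(q)$. It satisfies (A1) by Lemma 1. Let $Z$ have a smooth density with compact support in the relative interior of $\Delta$. Put
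$$q_Z=(1-\epsilon)q+\epsilon Z,\qquad G(q)=\mathbb E\,G_0(q_Z),\qquad y(q)=(1-\epsilon)\,\mathbb E\,s(q_Z).$$
Then $G$ is smooth near $\Delta$, has gradient $y$, and satisfies (A1) with $(1-\epsilon)^2\lambda$. Since $(1-\epsilon)q\le q_Z$, Jensen's inequality gives
$$\big\langle q,(y(q')-y(q))_+\big\rangle\le\mathbb E\big\langle q_Z,(s(q'_Z)-s(q_Z))_+\big\rangle\le\eta .$$
For the last claim, add $\frac\epsilon2\sum_\omega q_\omega^2$ to $G$. □

Measurability is automatic in the applications below. For almost every $q$ the maximizer is unique up to adding a constant, and we fix that constant by a continuous normalization. Note also that multiplying a rule by a positive number multiplies its depth, $R$, and $\eta$ by that number.

From here on, $C$ denotes a cost function with depth at least $1$, subsidy $v$, and $C(0)=0$. Thus
$$\max_\omega s_\omega-v\le C(s)\le\max_\omega s_\omega . \tag{A3}$$

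**Proof of Proposition 1.** By (A3), the conjugate $G$ of $C$ takes values in $[0,v]$ on $\Delta$. Take a tree of height $d$ and choose an outcome for each leaf. Assign to each node the uniform distribution over the leaves below it. The two children of a node give its question the probabilities $0$ and $1$. By (A1), the average of $G$ therefore rises by at least $1/8$ at each level, so $v\ge d/8$.

For the upper bound we use the sequential Rademacher bound of Alon et al. (2021), with outcomes as hypotheses and listed events as instances. It states that there is an absolute constant $A$ with
$$\mathbb E\max_\omega\sum_{t\le n}\xi_t\mathbf 1_{E_t}(\omega)\le A\sqrt{dn},$$
where the $\xi_t$ are independent fair signs and each $E_t\in\mathcal E$ may depend on earlier signs.

Let $n$ be geometric on $\{0,1,\dots\}$ with mean $T$, independent of the signs. Let $h=2A\sqrt{d/T}$ and define
$$F(s)=\sup_{(E_t)}\mathbb E\max_\omega\Big(s_\omega+h\sum_{t\le n}\xi_t\mathbf 1_{E_t}(\omega)\Big).$$
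This is a cost function with $0\le F(s)-\max s\le hA\sqrt{dT}=2A^2d$. Since $n$ is memoryless,
$$(1+T)F(s)\ge\max s+\tfrac T2\big(F(s+h\mathbf 1_E)+F(s-h\mathbf 1_E)\big).$$
So second differences of $F$ with step $h$ are at most $4A^2d/T=h^2$. By summation, those with step $kh$ are at most $(kh)^2$. Any locally uniform subsequential limit as $T\to\infty$ has depth at least $1$ and subsidy at most $2A^2d$. □

**Proof of Theorem 1.** The first step is the redundancy-capacity argument (see Grünwald and Dawid 2004). By properness,
$$J(\mu):=\sum_i\mu_iG(\delta_i)-G(\mu)=\min_q\sum_i\mu_i\mathrm{Div}(\delta_i,q),$$
and the minimum is attained at $q=\mu$. Let $\mu$ maximize $J$, and put $\mu^t=(1-t)\mu+t\delta_\omega$ for $0<t<1$. Then
$$J(\mu)\ge J(\mu^t)\ge(1-t)J(\mu)+t\,\mathrm{Div}(\delta_\omega,\mu^t).$$
Hence $\mathrm{Div}(\delta_\omega,\mu^t)\le J(\mu)$. Letting $t\to0$ shows that $\mathrm{Sub}(S)\le J(\mu)$.

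Now take $q=\delta_j$ in the minimum and average over $j$ drawn from $\mu$. This gives
$$J(\mu)\le\sum_{i,j}\mu_i\mu_j\mathrm{Div}(\delta_i,\delta_j)\le\tfrac12\max_{i\ne j}L(i,j).$$
Lemma 3 completes the proof. □

**Proof of Theorem 2.** Fix $c,\nu,\tau>0$. Exponentials, logarithms, and products of vectors are taken coordinatewise.

*Step 1: mixing.* For $w\in(0,\infty)^\Omega$, define
$$N(w)=\inf\Big\{\sum_{k=1}^ne^{C(c\ln w^k)/c}\ :\ n\ge1,\ w^k>0,\ \sum_kw^k=w\Big\},\qquad C_1(s)=c\ln N(e^{s/c}).$$
The function $N$ is positively homogeneous and subadditive, hence convex. It is nondecreasing, because a decomposition of $w'\ge w$ can be multiplied by $w/w'$. By (A3), $N(w)\ge e^{-v/c}\max w$. Hence
$$\max s-v\le C_1(s)\le C(s),\qquad C_1(s+k\mathbf 1)=C_1(s)+k .$$

Let $w=e^{s/c}$ and $g\in\partial N(w)$. Then $g\ge0$, $\langle g,w\rangle=N(w)$, and $N(w')\ge\langle g,w'\rangle$ for all $w'$. So $a=gw/N(w)$ lies in $\Delta$, and
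$$C_1(s')\ge C_1(s)+c\ln\big\langle a,e^{(s'-s)/c}\big\rangle\qquad\text{for all }s'. \tag{A4}$$
The right side is convex in $s'$ and equals $C_1(s)$ at $s'=s$. Thus $C_1$ is a supremum of convex functions, and is convex. Its directional derivative in direction $h$ is $N'(w;wh)/N(w)$, so every element of $\partial C_1(s)$ has the form $gw/N(w)$. Therefore (A4) holds for every $a\in\partial C_1(s)$.

If $e^{s/c}=\sum_ke^{s^k/c}$, the same identity holds after adding $t\mathbf 1_E$ to $s$ and to every $s^k$. Apply Lemma 2 to $f_k(t)=C(s^k+t\mathbf 1_E)$ with $\ell=1$, and take the infimum over decompositions. This shows that $C_1$ has depth at least $(1+1/(4c))^{-1}$.

*Step 2: the floor.* Define
$$K(s)=(1+\nu)C_1(s)+\nu\tau\,C(-s/\tau).$$
This function is convex and satisfies $K(s+k\mathbf 1)=K(s)+k$. Its depth is at least $1/Q$, where
$$Q=(1+\nu)\big(1+\tfrac1{4c}\big)+\nu/\tau .$$
Also $K(s)\ge\max s+\nu(\max s-\min s)-\text{const}$. So $\langle q,s\rangle-K(s)$ has a maximizer $s=s(q)$ for every $q\in\Delta$. Normalize it by $C_1(s)=0$, which gives $\max s\le v$.

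Optimality of $s$ gives
$$q=(1+\nu)a-\nu b,\qquad a\in\partial C_1(s),\quad b\in\partial C(-s/\tau)\subseteq\Delta .$$
Since $q\ge0$ and $b\ge0$, we have $b\le(1+1/\nu)a$ and $q\le(1+\nu)a$.

Take $s'=0$ in (A4). As $C_1(0)\le0$, we get $\langle a,e^{-s/c}\rangle\le1$, and so $\langle b,e^{-s/c}\rangle\le1+1/\nu$. By Jensen's inequality, $\langle b,-s\rangle\le c\ln(1+1/\nu)$. On the other hand, the subgradient inequality for $b$ and (A3) give
$$\langle b,-s\rangle\ge\tau C(-s/\tau)\ge-\min s-\tau v .$$
Hence all $s_\omega(q)$ lie in one interval of length
$$R_0=(1+\tau)v+c\ln(1+1/\nu).$$

Next take $s'=s(q')$ in (A4). This gives $\langle q,e^{(s(q')-s(q))/c}\rangle\le1+\nu$. Since $t_+\le(c/e)e^{t/c}$, the map $s(\cdot)$ satisfies (A2) with $\eta_0=(1+\nu)c/e$.

*Step 3: parameters.* Choose $\nu=1/v$, $\tau=v^{-1/2}$, and $c=1/(2\rho)$. For $v\ge3$ we have
$$\rho\le0.61,\qquad\nu\le\rho^2,\qquad\tau=\nu/\tau\le\rho,\qquad\frac1{\rho v}=\frac\rho{\ln v},\qquad\frac{\ln(1+v)}{\ln v}\le1.27 .$$
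It follows that $Q\le1+2.3\rho$, $R_0\le(1+1.64\rho)v$, and $\eta_0\le\rho v/4$. Consequently $QR_0\le(1+6.3\rho)v$ and $Q\eta_0\le\frac14\rho(1+2.3\rho)v$.

Apply Lemma 5 with $\mathcal L=\mathbb R^\Omega$ and small $\epsilon$, and multiply the resulting rule by $\lambda Q/(1-\epsilon)^2$. The rule has depth at least $\lambda$. It satisfies the hypotheses of Lemma 4 with $R=(1+7\rho)\lambda v$ and $\eta=\rho R$, which proves the theorem. □

**Proof of Theorem 3.** We work on $\mathcal L=\mathcal L_{\mathcal E}$, so that the rules given by Lemma 5 have no side bets.

*The case $\kappa=9$.* Let $K(s)=\frac32C(s)+\frac12C(-s)$, which has depth at least $1/2$. Maximizers $s=s(q)$ exist as in Step 2 above. Normalize them by $C(s)=0$, so that $\max s\le v$. Comparing $s$ with $0$ gives
$$v\ge\langle q,s\rangle\ge K(s)=\tfrac12C(-s)\ge\tfrac12(-\min s-v).$$
So all $s_\omega(q)$ lie in $[-3v,v]$. Lemmas 5 and 4, after scaling to depth $\lambda$, give the claim with any $R>8\lambda v$.

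*The case $\kappa>4$.* Fix $0<\beta\le1/20$ with $4(1+4\beta)<\kappa$, and let $\gamma=1-\beta$. Choose $n$ with $T:=\gamma^{-n}\ge3/\beta$, and let
$$\Theta=\{0\}\cup\{\pm\gamma^{-k}:0\le k\le n\}.$$
Take $\mu\in\partial C(0)$, and write $\bar s=s-\langle\mu,s\rangle\mathbf 1$ and $|s|=\max_\omega|\bar s_\omega|$. With $c=\sqrt v$ and $f_0=0$, define
$$f_\theta(s)=\theta^2\big(C(\bar s/\theta)-\beta v\big),\qquad K(s)=\langle\mu,s\rangle+c\ln\sum_{\theta\in\Theta}e^{f_\theta(s)/c}.$$
Each $f_\theta$ is convex, has depth at least $1$, and has slopes in $[-T,T]$ along $\mathbf 1_E$. By Lemma 2, $K$ has depth at least $(1+T^2/\sqrt v)^{-1}$.

Let $M=\max_\theta f_\theta\ge0$, and fix $s$ with $|s|=\sigma:=2(1+4\beta)v\le3v$. We need two estimates.

First, choose $\theta\in\Theta$ with $|\theta|=a\sigma/(2v)$ for some $a\in[\gamma,1]$, and with the sign that makes $\max(\bar s/\theta)=\sigma/|\theta|$. By (A3),
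$$M(s)\ge|\theta|\sigma-\theta^2(1+\beta)v=\frac{\sigma^2}{4v}\big(2a-(1+\beta)a^2\big)\ge(1-2\beta)\frac{\sigma^2}{4v}.$$

Second, $M(\gamma s)\le\gamma^2M(s)$. Indeed, $f_\theta(\gamma s)=\gamma^2f_{\theta/\gamma}(s)$ when $|\theta|<T$. When $|\theta|=T$, (A3) gives $f_\theta(\gamma s)\le T\sigma-T^2\beta v\le0$.

For $q\in\Delta$, let $\psi(t)=K(ts)-\langle q,ts\rangle$. The soft maximum lies between $M$ and $M+c\ln|\Theta|$, and $\langle q,\bar s\rangle\le\sigma$. Therefore
$$\psi(1)-\psi(\gamma)\ge(1-\gamma^2)M(s)-\beta\sigma-c\ln|\Theta|\ge\beta^2\sigma-\sqrt v\ln|\Theta| .$$
The last step uses $(1-\beta/2)(1-2\beta)(1+4\beta)\ge1+\beta$. The right side is positive once $v$ exceeds a constant depending only on $\beta$. By convexity, $\psi(t)>\psi(\gamma)$ for all $t\ge1$.

This holds in every direction $s$. Hence $\langle q,\cdot\rangle-K$ attains its maximum, and every maximizer has $|s(q)|<\sigma$. Normalized by $\langle\mu,s(q)\rangle=0$, the coordinates of the maximizers lie in an interval of length $2\sigma=4(1+4\beta)v$. The depth of $K$ tends to at least $1$ as $v\to\infty$, so Lemmas 5 and 4 give the claim after scaling. □

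**Proof of Theorem 4.** Write $\Omega=\{-1,1\}^m$ and $E_k=\{\omega_k=1\}$. The rule generated by $G(q)=\frac12\sum_k(q(E_k)-\frac12)^2$ has depth at least $1$, and its subsidy from the uniform estimate is $m/8$. With Proposition 1, this gives $v=m/8$.

If $S$ has no side bets, we can write $S_\omega(\delta_\sigma)=h(\omega)+g(\sigma)+\sum_ks_k(\sigma)\omega_k$. Then
$$L(\sigma,\sigma')=\sum_k\big(s_k(\sigma)-s_k(\sigma')\big)(\sigma_k-\sigma'_k).$$
Let $\sigma$ be uniform on $\Omega$, and let $\sigma^I$ be $\sigma$ with the coordinates in $I$ reversed. Since $\sigma^I$ is also uniform,
$$\mathbb E\,L(\sigma,\sigma^I)=4\sum_{k\in I}\mathbb E\big[s_k(\sigma)\sigma_k\big].$$
This expression is additive in $I$. It is at least $\lambda$ when $I$ is a singleton, by the remark after Lemma 1. Taking $I=\{1,\dots,m\}$ shows that $L(\sigma,-\sigma)\ge\lambda m$ for some $\sigma$. Lemma 3 completes the proof. □

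**Proof of Corollary 1.** The upper bound follows from Theorem 1 and $\mathrm{Sub}(S)\ge\lambda v$. The first lower bound is Theorem 3 with $\kappa=9$.

For the asymptotic bound, take $v$ large enough that $432\rho<1$. Apply Theorem 2 with $\lambda$ chosen so that
$$R=(1-432\rho)\min\{\bar B,(4/\alpha)\operatorname{artanh}D\}.$$
The derivative of $\tanh$ is at least $3/4$ on $[0,\operatorname{artanh}\frac12]$. Hence $\tanh(\alpha R/4)\le D-324\rho\operatorname{artanh}D$. Also $e^{2\alpha R}\le e^{8\operatorname{artanh}(1/2)}=81$, so $\rho\alpha Re^{2\alpha R}\le324\rho\operatorname{artanh}D$. The rule is therefore feasible, and $\lambda v=R/(1+7\rho)$. □
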